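# Best-of-Both-Worlds Regret and Communication in Distributed Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Regret-optimal distributed online convex optimization (DOCO) needs few messages on stochastic data and many on adaptively chosen data. The known optimal algorithms must be told which case they face. We give one algorithm for both cases and the range between them. There are $n$ learners on a network of diameter $D$, $T$ rounds, and convex Lipschitz losses on a bounded region of $\mathbb R^d$. The data are stochastic, except that an adaptive adversary may change their distributions $K$ times and corrupt $C$ samples per learner on average. Without knowing $K$ or $C$, our algorithm has expected regret $\tilde{\mathcal O}(\sqrt{nT}+n\sqrt{DC}+nD\sqrt{K+d})$ and sends $\tilde{\mathcal O}(n(d+K+\min\{nC^2/T,\,C/D\}))$ gradient-sized messages in expectation. We prove lower bounds that match up to polylogarithmic factors on the unit ball, for fixed $d\ge2$, $K\le T/D$, and $T/D$ at least polylogarithmic. The regret bound is tight on every network. The message bound is tight on networks of diameter $\Omega(n)$, and on every network among algorithms whose learners use a common model. The lower bounds allow private randomness, event-triggered communication, and messages of any length.**

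***Index Terms*—Communication complexity, distributed online learning, corruption, event-triggered communication.**

## I. Introduction

In DOCO, each learner in a network sees its own stream of losses but is judged on the losses of the whole network. Liu et al. [1] asked how many messages are needed to reach the minimax regret, and found two very different answers in fixed dimension. Stochastic feedback allows regret $\tilde{\mathcal O}(\sqrt{nT})$ with $\tilde{\mathcal O}(n)$ messages over long horizons. Adversarial feedback allows regret $\mathcal O(n\sqrt{DT})$ with $\mathcal O(nT/D)$ messages.

These answers come from different algorithms, each with a communication schedule fixed in advance. A designer must therefore either trust that the data are exactly stationary or pay the full adversarial price. Real streams are often mostly stationary, with occasional shifts and some faulty readings. We ask how much communication such streams need, and whether an algorithm can pay only that amount without being told anything about them.

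We measure the distance from stochastic feedback by a number of distribution changes $K$ and a corruption level $C$. Define

$$R^\star=\sqrt{nT}+n\sqrt{DC}+nD\sqrt{K+1},\qquad M^\star=n\Big(1+K+\min\Big\{\frac{nC^2}{T},\frac CD\Big\}\Big).$$

For convex Lipschitz losses in fixed dimension, our *credit-and-alarm* algorithm (CA-DOCO) attains regret $\tilde{\mathcal O}(R^\star)$ with $\tilde{\mathcal O}(M^\star)$ messages, for all $K$ and $C$ at once. Section IV gives matching lower bounds under the conditions stated in the abstract.

The cost of corruption has three regimes. It is essentially free up to $C=\sqrt{T/n}$, grows quadratically up to $C=T/(nD)$, and then grows linearly to the adversarial price. Once $C$ is well above $R^\star/n$, a fixed schedule needs about $T/C$ times more messages, even if it is designed for a known $C$ and $K=0$.

**TABLE I. Guarantees for convex Lipschitz losses, without polylogarithmic factors**

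| Feedback | Algorithm | Regret | Messages |
|---|---|---|---|
| Stochastic | DB2O with cutting planes [1] | $d^{3/2}\sqrt{nT}+dn^2$ | $dn$ |
| Stochastic | CA-DOCO | $\sqrt{nT}+nD\sqrt d$ | $dn$ |
| Adversarial | DB-TDOCO [1] | $n\sqrt{DT}$ | $nT/D$ |
| Adversarial, $T\ge dD$ | CA-DOCO | $n\sqrt{DT}$ | $nT/D$ |
| Unknown $K,C$ | CA-DOCO | $R^\star+nD\sqrt d$ | $M^\star+dn$ |

## II. Related Work

The closest work is [1], which builds on distributed mini-batching [2] and the communication lower bound of Wan et al. [3]. Compression methods [4], [5] shorten messages, but do not send fewer of them when the data are benign.

Event-triggered DOCO is studied in [6], [7]. Kamp et al. [6] relate communication to the cumulative loss, which is linear in $T$ on noisy data. For distributed experts, Kanade et al. [8] prove a lower bound for arbitrary protocols against adaptive adversaries. Their algorithm also uses regret gained in some periods to save communication in others.

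Interpolation between stochastic and adversarial *regret* is a familiar goal for a single learner [9], [10], [11], and our corruption model follows [10]. We know of no earlier optimal interpolation for *communication* in DOCO.

We borrow several tools. Exponential weights over a convex set appear in [12], and with a strongly log-concave prior in [13]. Restarting after negative regret is used in [14], and interleaved copies handle delay in [15]. Randomized tracking of distributed sums is studied in [16], [17]. Adversaries that choose orthogonal directions appear in [18], [19].

## III. Problem Formulation

*Distributed OCO:* The $n\ge2$ learners form a known connected graph of diameter $D$, with a prebuilt breadth-first search (BFS) tree. The feasible region $\mathcal X\subset\mathbb R^d$ is compact and convex, has nonempty interior, and lies in the unit ball. Each loss is convex and comes with a subgradient map $\nabla f$ of norm at most 1. Smoothness is not assumed.

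*Definition 1 ($(K,C)$-feedback):* Let $K,C\in\{0,\dots,T\}$. An adversary, which sees all earlier losses, models, and messages, maintains distributions $\mathbb P_1,\dots,\mathbb P_n$ over losses. Round $t$ proceeds as follows.

1. The adversary may replace the tuple of distributions. It makes at most $K$ such *changes* in total.
2. Each learner $i$ outputs a model $x_t^i\in\mathcal X$.
3. Clean losses $\tilde f_t^i\sim\mathbb P_i$ are drawn independently. After seeing them, the adversary reveals a loss $f_t^i$ to each learner $i$.
4. Learners may send messages to neighbors, which arrive before round $t+1$.

With $c_t^i=\frac12\sup_x\|\nabla f_t^i(x)-\nabla\tilde f_t^i(x)\|\le1$, we require $\frac1n\sum_{t,i}c_t^i\le C$.

The case $K=C=0$ is stochastic DOCO with a different distribution at each learner. The case $C=T$ includes every adaptive adversary.

*Communication Pattern:* A learner draws its models and messages from laws determined by its own history of losses, models, and messages. Every algorithm with private randomness can be written this way. Silence and local computation are free. An algorithm is *static* if the times and endpoints of its messages are fixed in advance. It is a *consensus* algorithm if all learners always output the same model. The algorithms of [1] have both properties, and CA-DOCO is a consensus algorithm.

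*Performance Metrics:* With $f_t=\sum_if_t^i$, let

$$\mathcal R_i=\sum_{t=1}^Tf_t(x_t^i)-\min_{u\in\mathcal X}\sum_{t=1}^Tf_t(u).$$

The regret is $\max_i\mathbb E\mathcal R_i$, which also bounds the pseudo regret in the stochastic case. The communication cost is the expected number of messages. Our messages contain $\mathcal O(d)$ numbers. The notation $\tilde{\mathcal O}$ hides absolute constants and powers of $\log(ndT)$.

## IV. Communication Complexity Lower Bounds

In this section $\mathcal X$ is the unit ball, $d\ge2$, $D\le T$, and $K\le T/D$. Messages may have any length.

**Theorem 1.** On every network, every algorithm has regret $\Omega(R^\star)$ under some $(K,C)$-feedback.

**Theorem 2.** Suppose an algorithm has regret at most $R$ and communication cost at most $M$ under every $(K,C)$-feedback. Let $N_C$ be the largest integer $N\le C$ with $N<(nC/8R)^2$, or zero if $C=0$. Let $N_K$ be the largest integer $N\le K$ with $N<(nT/8R)^2$.

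- **(a)** $M\ge\frac w4\max\{N_C,N_K\}$ for $w=\lceil D/2\rceil$. For consensus algorithms this also holds with $w=\lfloor n/2\rfloor$.
- **(b)** If $R\le nT/8$, then $M\ge\frac38\lfloor n/2\rfloor$.
- **(c)** If the algorithm is static and $C\ge1$, then $M\ge nTN_C/(4C)$.

**Corollary 1.** Let $\gamma\ge1$ and $T\ge1024\gamma^2D$. Suppose that $D=\Omega(n)$ or that the algorithm is a consensus algorithm. Then regret at most $\gamma R^\star$ under every $(K,C)$-feedback requires worst-case communication cost $\Omega(M^\star/\gamma^2)$.

An event-triggered protocol can convey information by staying silent. Our adversary therefore simulates a second execution and reacts as soon as the two executions can be told apart.

*Proof of Theorems 1 and 2.*

*1) Choosing the learners:* Put $\delta=\lceil D/2\rceil$ and take two learners at distance $D$. Every learner is at distance at least $\delta$ from one of them. So one of the two, the *target*, has a set $A$ of at least $n/2$ learners at distance at least $\delta$. Learners outside $A$ are *passive* and always receive the zero loss.

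Represent each random choice of a learner by a fresh uniform variable. We may assume that the adversary sees these variables after they are used. Indeed, it can sample them from their conditional law given the observed actions, and later actions depend on them only through those actions.

*2) Constructing loss functions:* Fix integers $N,L\ge1$ with $NL\le T$. The adversary plays $N$ consecutive blocks, and all other losses are zero.

In block $k$, every learner in $A$ receives the loss $\chi_k\langle e_k,x\rangle$. Here $\chi_k$ is a fresh uniform sign, $e_k$ is a unit vector orthogonal to $\sum_{j<k}\chi_jL_je_j$, and $L_j$ is the length of block $j$.

From the start of the block, the adversary follows both executions $\chi_k=\pm1$, using the same uniform variables. A passive learner becomes *informed* once its incoming messages differ between the two. The block ends after $L$ rounds, or is *interrupted* after the round in which the target becomes informed.

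This adversary can be realized with corruption $NL$ and no changes. It can also be realized with $N$ changes of point-mass distributions and no corruption.

*3) Lower bounding the regret:* An uninformed passive learner outputs the same model in both executions. Hence $L_k$ and the target's models in block $k$ are independent of $\chi_k$, and the target's expected loss is zero. By orthogonality, its expected regret is

$$|A|\cdot\mathbb E\Big(\sum_kL_k^2\Big)^{1/2}.\tag{1}$$

A difference between executions travels one edge per round, so $L_k\ge\min\{L,\delta\}$. Take $L=\delta$. The choice $N=K$ gives regret $\Omega(nD\sqrt K)$. If $C\ge\delta$, the choice $N=\lfloor C/\delta\rfloor$ gives $\Omega(n\sqrt{DC})$.

Next consider the two stochastic instances in which $A$ always receives $\langle e,x\rangle$, or always receives $-\langle e,x\rangle$, for a unit vector $e$. Per-round regrets are nonnegative. They sum to $2|A|$ over the two instances whenever the learner outputs the same model in both. The target does so for $\delta$ rounds, which gives $\Omega(nD)$ and also covers $C<\delta$.

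Finally, independent uniform signs at all learners and rounds give $\Omega(\sqrt{nT})$ by Khintchine's inequality. This proves Theorem 1.

*4) Counting messages:* Suppose a block is interrupted. For each $h<\delta$, the ball of radius $h$ around the target is passive. The messages entering it must differ between the executions, since otherwise all histories inside it would agree. These $\delta$ edge cuts are disjoint, so the two executions together send at least $w=\delta$ messages in the block.

The real execution is a uniform choice between the two. Therefore the expected number of interrupted blocks is at most $2M/w$.

For a consensus algorithm, let $A$ instead be any $\lceil n/2\rceil$ learners, and interrupt only when *all* passive learners are informed. Until then the common model agrees in both executions, so (1) still holds. At an interruption, every passive learner has received a message in at least one execution. The same count follows with $w=\lfloor n/2\rfloor$.

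Let $N'$ be the number of uninterrupted blocks. Since $\sqrt{N'}\ge N'/\sqrt N$, (1) gives

$$\mathbb EN'\ge N/2\quad\Longrightarrow\quad R\ge nL\sqrt N/4.\tag{2}$$

If $N_C\ge1$, the conclusion of (2) is false for $(N,L)=(N_C,\lfloor C/N_C\rfloor)$. If $N_K\ge1$, it is false for $(N_K,\lfloor T/N_K\rfloor)$. In each case $2M/w>N/2$, which proves (a).

For (b), use the two stochastic instances above with $|A|=\lceil n/2\rceil$ and the same uniform variables. If a passive learner receives no message in either, its two regrets sum to at least $nT$. This has probability at most $2R/(nT)\le1/4$. Summing over passive learners and averaging the instances proves (b).

For (c), choose a target that receives at most $M/n$ messages, and let $A$ contain all other learners. In some window of $C$ rounds the target receives at most $2MC/(nT)$ messages. Start the construction there with $(N,L)=(N_C,\lfloor C/N_C\rfloor)$. Each interruption needs one of these messages, so (2) forces $2MC/(nT)>N_C/2$ when $N_C\ge1$. ∎

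*Proof of Corollary 1.* We have $R^\star\le4n\sqrt{DT}$. Thus (b) applies with $R=\gamma R^\star$, and $N_K+1\ge K/(1024\gamma^2)$. If $C\ge(K+1)D$, then $R^\star\le\sqrt{nT}+2n\sqrt{DC}$, so $N_C+1=\Omega(\min\{nC^2/T,C/D\}/\gamma^2)$. Otherwise this minimum is at most $K+1$. Combine (a) and (b). ∎

*Comparison with existing works:* The lower bounds in [1] assume a static pattern and treat the two extreme settings. Theorem 2 covers the intermediate settings and data-dependent patterns. It relies on the adversary being adaptive.

## V. Communication-Efficient DOCO Algorithm

CA-DOCO keeps its model until the network's accumulated gradient becomes large. Two obstacles stand in the way of this simple rule.

First, the gradients of a nonsmooth loss need not shrink near the optimum. Even stationary data could then trigger updates forever. We arrange that persistent gradients earn the learners negative regret, which they record as *credit*. Enough credit pays for a higher threshold.

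Second, corruption can be smaller than each learner's noise and still exceed the noise of the network average. Local tests cannot detect it. We detect it by randomly probing clusters of learners at all scales.

### A. Algorithm Design for Model Updates

*Steps:* Divide time into slots of $p=8D$ rounds. One copy of the algorithm serves the odd slots and another serves the even slots. Each copy communicates while the other is serving. We describe one copy and call its slots *steps*. A final incomplete slot adds at most $2np$ regret.

Steps are grouped into *runs*, in which the model is fixed. Runs are grouped into *phases*, in which a center $m$ and a matrix $U$ are fixed. Phases are grouped into *epochs*, in which a regret scale $\lambda$ and a run budget $J$ are fixed.

*Parameters:* Set

$$\ell=\lceil\log_2(8ndT)\rceil,\quad\nu=d\ell,\quad\kappa=44,\quad\Gamma=120\kappa\ell^2,$$
$$\lambda_0=96\sqrt{\ell T/n},\qquad J_0=(1024\kappa\ell)^2\nu.$$

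Within an epoch, put

$$\beta=\frac\nu\lambda,\qquad\Delta=\frac\lambda{\sqrt J},\qquad H=\frac\lambda{256\kappa\ell\sqrt\nu}.$$

The algorithm maintains $J\ge J_0$ and $\lambda\ge\max\{\lambda_0,p\sqrt J\}$. Hence $p\le\Delta\le H/4$.

*Run totals:* In a run with model $x$, learner $i$ forms in each round the vector

$$\big(U\nabla f_t^i(m),\ U(\nabla f_t^i(x)-\nabla f_t^i(m))\big)\in\mathbb R^{2d}.\tag{3}$$

Let $W$ be the sum of these vectors over the run so far, averaged over learners. Write $(g_r,a_r)$ for its final value in run $r$ of the current phase.

*Credit:* Put $S_r=g_1+\dots+g_r$, with $S_0=0$, and

$$Z_r=\sum_{j=0}^{\ell-1}\big(S_r-S_{2^j\lfloor r/2^j\rfloor}\big).$$

Let $S$ denote the latest $S_r$, and let $\alpha=\sum_r\|a_r\|$. For each level $j<\ell$, split the runs of the phase into consecutive *groups* of $2^j$, the last possibly shorter. Define

$$\mathcal E=\sum_{j=0}^{\ell-1}\ \sum_{\text{groups }G\text{ of level }j}\Big\|\sum_{r\in G}g_r\Big\|^2.$$

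The top level has only one group, so $\mathcal E\ge\|S\|^2$. The *credit* $\Psi$ of an epoch is the sum of $\mathcal E+H\alpha$ over its phases, including the current one.

Each phase also defines a convex surrogate loss, known to all learners:

$$h(u)=\langle S,U^{-1}(u-m)\rangle+\sum_r\langle a_r,U^{-1}(u-m)\rangle_+,\tag{4}$$

where $z_+=\max\{z,0\}$.

> **Algorithm 1: CA-DOCO (one copy)**
>
> Initialize $J=J_0$ and $\lambda=\max\{\lambda_0,p\sqrt{J_0}\}$.
>
> **New epoch:** Discard all surrogates and credit.
>
> **New phase:** Let $\mu$ have density proportional to $\exp(-\nu\|u\|^2/2-\beta\sum h(u))$ on $\mathcal X$, summing over the earlier phases of this epoch. Let $m$ be its mean and $U=(\nu\operatorname{Cov}\mu)^{1/2}$.
>
> **Run $r=1,2,\dots$:** Output $x_r=m-(4\kappa/\lambda)UZ_{r-1}$ until the estimate $\hat W$ from Algorithm 2 has norm at least $3\Delta/4$. Compute $(g_r,a_r)$ exactly, and apply the first rule that fits.
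>
> 1. If $\Psi\ge\Gamma\lambda^2$, double $\lambda$ and start a new epoch. The finished epoch has *type A*.
> 2. If the epoch has $J$ runs, double $J$, set $\lambda\leftarrow\max\{\lambda,p\sqrt J\}$, and start a new epoch. The finished epoch has *type B*.
> 3. If $\|S\|\ge H$ or $\alpha\ge H$, record $h$ and start a new phase.
> 4. Otherwise start the next run.

### B. Algorithm Design for Tracking

An *exact count* computes $W$ by a convergecast and a broadcast on the BFS tree, using $\mathcal O(n)$ messages.

*Clusters:* List the vertices along an Euler tour of the tree. Pad the list with copies of the root to a power of two $n'<4n$, and assign each learner to its first position. A *cluster* $Q$ is a dyadic interval of positions. It spans a subtree with fewer than $|Q|$ edges and diameter at most $2D$. The vertex at its first position can therefore *probe* it, that is, collect a sum over its assigned learners, with at most $2|Q|$ messages in $4D$ rounds. Probing a singleton is free.

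> **Algorithm 2: Tracking $W$**
>
> A *watch* begins at the start of each run and after each alarm, with $W$ known exactly. Number its steps $s=1,2,\dots$. Let $v_s^i$ be the sum of (3) over step $s$, and let $V_s=\frac1n\sum_i\sum_{s'\le s}v_{s'}^i$. The estimate $\hat W$ is the starting value plus $\hat V_s$. Put $\varepsilon=\Delta/(4\ell)$.
>
> If $s$ is a power of two, make an exact count and set $\hat V_s=V_s$. Otherwise let $s^-$ be the largest power of two below $s$, let $j$ be the largest power of two dividing $s$, and proceed as follows.
>
> 1. Learner $i$ forms $Y^i=\sum_{s-j<s'\le s}v^i_{s'}-\frac j{s^-}\sum_{s'\le s^-}v^i_{s'}$. Write $Y_Q=\sum_{i\in Q}Y^i$.
> 2. Put $b_q=40\sqrt{\ell qjp}$. Let $q^*\ge1$ be the least power of two with $b_{q^*}\le q^*\varepsilon/8$. If $q^*>n'$, raise a *forced* alarm and go to line 5.
> 3. Give each cluster with $1<|Q|\le q^*$ the weight $\omega_Q=b_{|Q|}$, and each singleton the weight $\omega_Q=\|Y_Q\|$. Probe these clusters independently with probabilities $\min\{1,16\ell\omega_Q/(n\varepsilon)\}$.
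> 4. Call such a cluster *loud* if $\|Y_Q\|>b_{|Q|}$. A probed loud cluster raises an alarm.
> 5. On an alarm, make an exact count and begin a new watch. Otherwise set $\hat V_s=\hat V_{s-j}+(j/s^-)V_{s^-}$.

Probes take $4D$ rounds. An alarm reaches the root and then all learners in $2D$ further rounds, crossing each edge at most once in each direction. An exact count takes another $2D$ rounds. All communication for a step thus fits in the following slot, and all learners hold the same estimate.

### C. Theoretical Advantages of CA-DOCO

**Theorem 3.** In the model of Section III, on every network and under every $(K,C)$-feedback, CA-DOCO has regret

$$\tilde{\mathcal O}\big(\sqrt{nT}+n\sqrt{DC}+nD\sqrt{K+d}\big)$$

and communication cost

$$\tilde{\mathcal O}\big(n(d+K+\min\{nC^2/T,\,C/D\})\big).$$

It uses neither $K$ nor $C$, and evaluates two subgradients per learner per round.

We use three published facts.

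- **(F1)** A real log-concave variable $X$ with mean 0 and variance 1 has density at most 1 and satisfies $\Pr(|X|>t)\le e^{1-t}$ [20, Lemmas 5.5 and 5.7]. Integration gives $\mathbb EX_+\ge1/8$ and $\mathbb E[X^2e^{|X|/2}]\le16e\le\kappa$. Linear images of log-concave vectors are log-concave.
- **(F2)** A density on a convex set proportional to $\exp(-\nu\|u\|^2/2-\phi(u))$, with $\phi$ convex, has covariance at most $I/\nu$ [21].
- **(F3)** A Euclidean martingale whose increments have norms at most $c_1,c_2,\dots$ exceeds norm $t$ with probability at most $2\exp(-t^2/(2\sum c_k^2))$ [22, Theorem 3.5].

By (F2), $\|U\|\le1$, so the vector (3) has norm at most $\sqrt5$. Corruption changes it by at most $5c_t^i$. Its clean version differs from its mean by at most 5, and by at most 2 in the first $d$ coordinates. We call this last difference the *noise*.

The models are feasible. For $u\sim\mu$, the vector $X=\sqrt\nu U^{-1}(u-m)$ is isotropic and log-concave. Rule 3 ensures $\|Z_{r-1}\|\le2\ell H$, so

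$$\|\sqrt\nu U^{-1}(x_r-m)\|\le1/32.\tag{5}$$

If $x_r\notin\mathcal X$, separation would give a unit vector $e$ with $\langle e,X\rangle\le1/32$ almost surely. This contradicts (F1).

**Lemma 1.** With probability at least $1-1/T$, the following hold for both copies.

1. Whenever no change has occurred since the start of the current watch, the noise in each $Y_Q$ has norm at most $b_{|Q|}/2$.
2. In a run of $L$ rounds with no change between its start and end, the noise in $g_r$ has norm at most $6\sqrt{\ell L/n}$.
3. After every step, $\|\hat W-W\|\le\Delta/4$.

*Proof.* Condition on the history at the start of a watch. Set the noise to zero from the next change or the end of the run onward, so that it remains a martingale difference sequence. For $Y_Q$, the squared increment bounds sum to at most $25|Q|p(j+j^2/s^-)\le50|Q|jp$. For $g_r$ they sum to at most $4L/n$.

By (F3), each bound in items 1 and 2 fails with probability at most $2e^{-4\ell}$. There are at most $9nT^2$ such bounds, counting starting steps, lengths, and clusters.

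For item 3, fix arbitrary vectors $Y^i$ and suppose the alarm is not forced. Begin with the clusters of size $q^*$, and recursively halve every loud cluster that is not a singleton. Initial clusters that are not loud contribute at most $n'\varepsilon/8<n\varepsilon/2$ to $\|\sum_iY^i\|$. Every other final piece is a loud singleton or a non-loud child of a loud cluster. Therefore

$$\Big\|\sum_iY^i\Big\|\le\frac{n\varepsilon}2+2\sum_{Q\text{ loud}}\omega_Q.$$

If the left side exceeds $n\varepsilon$, the loud weights sum to more than $n\varepsilon/4$. The probes use fresh randomness, so the probability of no alarm is then at most $e^{-4\ell}$.

Outside these at most $T$ failures, the identity

$$V_s=V_{s-j}+\frac j{s^-}V_{s^-}+\frac1n\sum_iY^i$$

shows that the error at $s$ exceeds the error at $s-j$ by at most $\varepsilon$. Passing from $s$ to $s-j$ deletes one nonzero binary digit. The error is thus at most $\ell\varepsilon=\Delta/4$. A union bound finishes the proof. ∎

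Call the event of Lemma 1 *good*. On it, every completed run has $\|W\|\ge\Delta/2$. Every run, including an unfinished last one, has $\|W\|\le\Delta+3p\le4\Delta\le H$. Every phase therefore has $\|S\|\le2H$ and $\alpha\le2H$.

**Lemma 2.** On the good event, every epoch and every $u\in\mathcal X$ satisfy

$$\frac1n\sum_{t\in\text{epoch}}\big(f_t(x_t)-f_t(u)\big)\le40\kappa\ell\lambda-\frac\Psi\lambda,$$

where $x_t$ is the common model. An unfinished last run is included in $\Psi$.

*Proof.*

*1) One run:* Let $F$ be the sum of $f_t/n$ over a run with model $x$. Put $G=\nabla F(m)$ and $A=\nabla F(x)-G$. Convexity bounds $F(x)-F(u)$ by $\langle G+A,x-u\rangle$. Passing through $m$ also bounds it by $\langle G+A,x-m\rangle-\langle G,u-m\rangle$. The smaller bound is

$$F(x)-F(u)\le\langle G+A,x-m\rangle-\langle G,u-m\rangle-\langle A,u-m\rangle_+.$$

*2) One phase:* We have $g_r=UG$ and $a_r=UA$. Expanding the squared norm of each group gives

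$$2\sum_r\langle g_r,Z_{r-1}\rangle=\mathcal E-\ell\sum_r\|g_r\|^2.$$

Summing the run inequality and using (5), the regret of the phase against $u$, divided by $n$, is at most

$$-\frac{2\kappa}\lambda\Big(\mathcal E-\ell\sum_r\|g_r\|^2\Big)+\frac\alpha{32\sqrt\nu}-h(u).\tag{6}$$

*3) The change in potential:* Under $\mu$,

$$h=\nu^{-1/2}\Big(\langle S,X\rangle+\sum_r\langle a_r,X\rangle_+\Big).$$

By (F1), $\mathbb E_\mu h\ge\alpha/(8\sqrt\nu)$. Put $\theta=\beta(\|S\|+\alpha)/\sqrt\nu\le1/2$. Then $|\beta h|$ is at most a convex combination of variables $\theta|\langle e,X\rangle|$ with unit vectors $e$.

Now $e^{-z}\le1-z+z^2e^{|z|}/2$, and $z^2e^z$ is convex and increasing for $z\ge0$. Hence (F1) gives

$$\frac1\beta\ln\mathbb E_\mu e^{-\beta h}\le-\frac\alpha{8\sqrt\nu}+\frac{\kappa\theta^2}{2\beta}\le-\frac\alpha{16\sqrt\nu}+\frac{\kappa\|S\|^2}\lambda.\tag{7}$$

The last step uses $\theta^2/(2\beta)\le(\|S\|^2+\alpha^2)/\lambda$ and $\alpha\le2H$.

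*4) One epoch:* The expectations in (7) are successive ratios of the normalizing integrals of $\mu$. The first integral is at most $\operatorname{vol}\mathcal X$.

Restrict the last integral to $(1-1/T)u+\mathcal X/T$. The sum of all surrogates is $3T$-Lipschitz, so this integral is at least

$$T^{-d}\operatorname{vol}(\mathcal X)\exp\Big(-\frac\nu2-\beta\sum h(u)-6\beta\Big).$$

Telescoping (7), and using $d\ln T\le\nu$ and $\lambda\ge1$, yields

$$-\sum h(u)\le8\lambda+\sum_{\text{phases}}\Big(\frac{\kappa\|S\|^2}\lambda-\frac\alpha{16\sqrt\nu}\Big).$$

Insert this into the sum of (6). We have $\|S\|^2\le\mathcal E$ and $1/(32\sqrt\nu)\ge H/\lambda$. Over the epoch, $\sum\|g_r\|^2\le16J\Delta^2=16\lambda^2$. The result is at most $8\lambda+32\kappa\ell\lambda-\Psi/\lambda$. ∎

The next lemma shows that many runs with little credit can only be caused by changes or corruption.

**Lemma 3.** On the good event, every epoch has $J\le\bar J$, for a deterministic

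$$\bar J=\tilde{\mathcal O}\big(d+K+\min\{nC^2/T,\,C/D\}\big).$$

*Proof.* Consider a type B epoch. It has $J$ completed runs and $\Psi<\Gamma\lambda^2$. A phase ended by rule 3 contributes at least $H^2$ to $\Psi$. The number of phases is therefore at most

$$P=1+\Gamma\lambda^2/H^2=1+\Gamma(256\kappa\ell)^2\nu=\tilde{\mathcal O}(d).$$

Call a run *broken* if a change occurs after the preceding run and no later than its own last round. At most $K$ runs are broken. The others form at most $P+K$ *segments* of consecutive runs within a phase.

Within a segment, $m$, $U$, and the distributions are fixed. So $g_r=L_r\bar g+e_r$, where $L_r$ counts the rounds of run $r$ and $\bar g$ depends only on the segment. By Lemma 1,

$$\|e_r\|\le6\sqrt{\ell L_r/n}+2C_r,$$

where $C_r$ is the part of the budget $C$ spent in the run. The vectors $L_r\bar g$ all point the same way. Thus, within a segment,

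$$\sum_r\|g_r\|\le\Big\|\sum_rg_r\Big\|+2\sum_r\|e_r\|.$$

Each segment is a disjoint union of at most $2\ell$ groups, and different segments use different groups. By Cauchy–Schwarz, the norms of the segment totals sum to at most $\lambda\sqrt{2\ell\Gamma(P+K)}$. Also, over the epoch, $\sum\|a_r\|\le\Psi/H\le\lambda\sqrt{\Gamma P}$.

Every completed run has $\|g_r\|+\|a_r\|\ge\Delta/2$. Summing over the unbroken runs gives

$$(J-K)\frac\Delta2\le3\lambda\sqrt{\ell\Gamma(P+K)}+12\sqrt{\ell JT/n}+4C.$$

Suppose $J\ge J_1:=2304\,\ell\,\Gamma(P+K)$. The left side is then at least $\lambda\sqrt J/4$. The first two terms on the right are at most $\lambda\sqrt J/16$ and $\lambda\sqrt J/8$, respectively. Hence $\lambda\sqrt J\le64C$.

Since $\lambda\ge\lambda_0$ and $\lambda\ge p\sqrt J$, this gives

$$J\le J_2:=\min\{(64C/\lambda_0)^2,\ 64C/p\}.$$

Only type B epochs increase $J$, so $\bar J=2\max\{J_0,J_1,J_2\}$ works. ∎

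*Proof of Theorem 3.*

*1) Counting epochs:* We always have $\Psi\le\ell T^2+2HT$, so a type A epoch has $\lambda\le T$. Since it doubles $\lambda$, there are at most $\ell$ such epochs. A type B epoch has $J\le T$ and doubles $J$. There are therefore at most $\ell$ other epochs, including the last. On the good event the total number of runs is at most $2\ell\bar J$.

*2) Bounding the regret:* Work on the good event, and divide regret by $n$. By Lemma 2, a type A epoch with scale $\lambda'$ contributes at most $-80\kappa\ell^2\lambda'$. Any other epoch contributes at most $40\kappa\ell\lambda$.

Put $\bar\lambda=\max\{\lambda_0,p\sqrt{\bar J}\}$. If an epoch has $\lambda>\bar\lambda$, then $\lambda=2\lambda'$, where $\lambda'$ belongs to the most recent type A epoch. The negative contribution of that type A epoch pays for $\ell$ such epochs. The total is therefore at most $40\kappa\ell^2\bar\lambda$.

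Adding both copies and the incomplete slot gives $\mathcal R_i=\mathcal O(n\ell^2\bar\lambda)$. By Lemma 3 this has the claimed order. The complement of the good event adds at most $2n$ in expectation.

*3) Counting probes:* On the good event, $\Delta\ge\underline\Delta:=\max\{p,\lambda_0/\sqrt{\bar J}\}$ throughout. At one step, the probes of size $q>1$ have conditional expected cost at most

$$\frac{n'}q\cdot\frac{16\ell b_q}{n\varepsilon}\cdot2q\le16\ell q^*.$$

They occur only if $q^*>1$, in which case $q^*=\tilde{\mathcal O}(jp/\Delta^2)$. For a given $j$, the windows $(s-j,s]$ are disjoint. These conditional costs therefore sum to $\tilde{\mathcal O}(T/\underline\Delta^2)$ over all sizes and steps.

*4) Counting alarms:* Each alarm ends a watch. At most $K$ alarms end a watch containing a change. A forced alarm requires $q^*>n'$, and hence a watch of $\Omega(n\Delta^2/\ell^3)$ rounds. There are $\tilde{\mathcal O}(T/(n\underline\Delta^2))$ forced alarms.

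For all other alarms, no change has occurred in the watch, so the clean means cancel in $Y^i$. Let $z^i$ be the norm of the part of $Y^i$ due to corruption. By Lemma 1, a loud cluster has

$$\omega_Q\le\|Y_Q\|\le2\sum_{i\in Q}z^i.$$

Each learner lies in at most $\ell$ clusters. The conditional probability of an alarm is thus at most $32\ell^2\sum_iz^i/(n\varepsilon)$.

A given round enters at most $\ell$ windows. It enters the subtracted averages with total weight at most $\ell^2$. Summed over all steps, $\sum_iz^i$ is therefore at most $5(\ell+\ell^2)nC$. The conditional alarm probabilities sum to $\tilde{\mathcal O}(C/\underline\Delta)$.

*5) Summing the cost:* Apart from probes, a watch costs $\mathcal O(n\ell)$ messages. The number of watches is at most the number of runs plus the number of alarms.

The expected probe cost and the expected number of alarms equal the expected sums of their conditional expectations, which we bounded on the good event. A step never costs more than $\mathcal O(n\ell)$ messages, so the complement contributes $\tilde{\mathcal O}(n)$. The communication cost is therefore

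$$\tilde{\mathcal O}\big(n\bar J+nK+T/\underline\Delta^2+nC/\underline\Delta\big).$$

Finally, $T/\underline\Delta^2\le n\bar J$ and $C/\underline\Delta\le\min\{C/p,\ \bar J+C^2/\lambda_0^2\}$. Lemma 3 completes the proof. ∎

*Comparison with existing works:* For $K=C=0$, Theorem 3 keeps the $\tilde{\mathcal O}(dn)$ cost of cutting-plane DB2O and removes the factor $d^{3/2}$ from its leading regret term. DB2O does allow some non-Lipschitz losses, which we do not treat. For $K=0$, $C=T$, and $T\ge dD$, the same algorithm matches both bounds of DB-TDOCO up to polylogarithmic factors.

## VI. Algorithm Analysis on Typical Networks

Table II evaluates Theorem 3 for fixed $d$ and $K=0$. Changes add $\tilde{\mathcal O}(nK)$ messages and $\tilde{\mathcal O}(nD\sqrt K)$ regret. The last column applies under the hypotheses of Corollary 1.

**TABLE II. CA-DOCO on typical networks, without polylogarithmic factors**

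| Network | Regret | Messages | Message bound is tight among |
|---|---|---|---|
| Cycle | $\sqrt{nT}+n^{3/2}\sqrt C+n^2$ | $n+\min\{n^2C^2/T,\ C\}$ | All algorithms |
| Grid | $\sqrt{nT}+n^{5/4}\sqrt C+n^{3/2}$ | $n+\min\{n^2C^2/T,\ \sqrt n\,C\}$ | Consensus algorithms |
| Clique | $\sqrt{nT}+n\sqrt C+n$ | $n+\min\{n^2C^2/T,\ nC\}$ | Consensus algorithms |

For example, take a cycle with $C=T/n^2$ and $T$ much larger than $n^3$. By Theorem 2(c), a static algorithm with nearly optimal regret needs $\tilde\Omega(T)$ messages, which is the full adversarial price. CA-DOCO sends $\tilde{\mathcal O}(T/n^2)$.

## VII. Conclusion

The stochastic and adversarial communication costs of DOCO are the endpoints of one trade-off, and a single algorithm follows it without knowing the feedback. In fixed dimension, under the conditions of Section IV, its regret is nearly optimal on every network. Its communication is nearly optimal on networks of linear diameter, and on all networks among consensus algorithms.

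We have not determined the message complexity on small-diameter networks when learners may use different models. Our message lower bound does not cover oblivious adversaries, and we do not claim that the additive terms in $d$ are optimal. The algorithm computes exact moments of a log-concave density locally, and its constants and logarithmic factors are large. A practical implementation remains to be developed.
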